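\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Autocatalytic integral control of stable unimolecular networks:\\ a short proof of local stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The autocatalytic integral controller holds a molecular concentration at a set-point $\mu$. Briat, Zechner and Khammash analyzed it on stable unimolecular networks with nonzero static gain. Their main result is that the positive equilibrium is locally exponentially stable, for every controller gain, when a coefficient $\alpha$ lies below a threshold proportional to $1/\mu$. We prove this with one triangle inequality, without eigenvalue perturbation, determinants or root counting. The proof covers constant inflows that leave the set-point reachable. It also gives the explicit sufficient condition $\alpha\mu\tau\le1$, where $\tau$ is the mean response time of the network. The exact threshold then follows from the usual crossing argument. The two expressions originally given for it fail on some networks, so we give counterexamples and prove the corrected form.
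\end{abstract}

\section*{Introduction}

A cell adapts perfectly when a concentration returns to its former level although a disturbance persists. Integral feedback explains this behavior in natural circuits \cite{Yi}, and reaction motifs have been designed to reproduce it \cite{BGK}. One of the smallest, with one species and three reactions, was studied by Briat, Zechner and Khammash \cite{BZK}. Their conclusions on tracking, adaptation and stationary metabolic load rest on one stability theorem, \cite[Proposition S3.8]{BZK}, which they extend to disturbed networks in \cite[Proposition S3.17]{BZK}.

Their proof computes the left and right eigenvectors of a zero eigenvalue and invokes the differentiability of simple eigenvalues. It also relies on continuity to keep the other eigenvalues in place. The controller is revisited in \cite{Briat}, together with the antithetic controller, for which eigenvalue perturbation is again the tool. After linearization, the theorem is an instance of the classical low-gain principle \cite{Davison,Morari}, which also has frequency-domain proofs \cite{LT} and proofs by time-scale separation \cite{SP}.

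Two earlier ideas are closest to ours. The first is that $(G(s)-G(0))/s$ is bounded on the right half-plane when $G$ is a stable transfer function. This underlies the positive-real conditions used in low-gain control by Logemann, Ryan and Townley \cite{LRT}. Our estimate is an explicit form of that observation, applied directly to an eigenvalue. The second is that a scalar negative feedback with distributed delay is stable when the gain times the mean delay is small. The constant $1$ in this criterion goes back at least to St\'ep\'an \cite{Stepan}, and the optimal constant $\pi/2$ is due to Krisztin \cite{Krisztin}. Bernard and Crauste \cite{BC} prove a more general criterion by root continuation, an extremal problem for discrete delays, and approximation. Neither constant is new here, and none of these results is used in our proofs.

The present paper reduces the stability theorem, for a stable unimolecular network with nonzero static gain, to the single line \eqref{eq:key}. That line excludes the whole closed right half-plane at once, so there is no small parameter and no distinction between slow and fast eigenvalues. A variant of almost the same length reaches Krisztin's constant. We have to depart from the statement in \cite{BZK} on one point. There the threshold is the supremum of all stabilizing values of $\alpha$, but these values need not form an interval. We prove stability on the largest interval $(0,\bar\alpha)$ on which it holds. This is the original statement for every network on which that statement is true.

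\section*{Results and Discussion}

\textbf{The network and the controller.} The network has species $\boldsymbol X_1,\dots,\boldsymbol X_n$ with concentrations $x$, and the controlled species $\boldsymbol Y$ has concentration $y=Cx$. The controller of \cite{BZK} adds a species $\boldsymbol V$ and the reactions
\[
\boldsymbol V\xrightarrow{\alpha\mu}2\boldsymbol V,\qquad
\boldsymbol V+\boldsymbol Y\xrightarrow{\alpha}\boldsymbol Y,\qquad
\boldsymbol V\xrightarrow{k}\boldsymbol V+\textstyle\sum_iB_i\boldsymbol X_i,
\]
with reference $\mu>0$, stability coefficient $\alpha>0$ and gain $k>0$. In terms of the input $u=kv$, the closed loop is
\begin{equation}\label{eq:loop}
\dot x=Ax+Bu+b,\qquad \dot u=\alpha u(\mu-Cx).
\end{equation}
The gain $k$ no longer appears. The vector $b$ is a constant inflow, written $Ed$ in \cite{BZK}.

\medskip\noindent
\textbf{Assumptions.} We work throughout under the hypotheses of \cite{BZK}.
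\begin{description}
\item[Assumption 1.] The matrix $A$ is Metzler (its off-diagonal entries are nonnegative) and Hurwitz (its eigenvalues have negative real part). The columns $B,b$ and the row $C$ are nonnegative.
\item[Assumption 2.] The static gain $g:=-CA^{-1}B$ is nonzero.
\item[Assumption 3.] The inflow is admissible: $m:=\mu+CA^{-1}b>0$.
\end{description}
For an undisturbed network, $b=0$ and $m=\mu$.

\medskip\noindent
\textbf{Local stability.} There are two equilibria (Proposition~\ref{prop:eq}). The one with $u=0$ is unstable. The positive one is locally exponentially stable for all $k>0$ and all $\alpha$ with
\[
0<\alpha<\bar\alpha=\bar a/m,
\]
where $\bar a\in(0,\infty]$ depends only on $(A,B,C)$ (Theorem~\ref{thm:main}). The reason is that the normalized impulse response of the network is a probability density, so the network acts as a random delay. The loop is stable if it corrects errors slowly compared with the mean $\tau$ of this delay.

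\medskip\noindent
\textbf{Tracking and perfect adaptation.} At the positive equilibrium $y=\mu$, whatever the network parameters and the inflow. Hence, for $\alpha<\bar\alpha$, all solutions starting near it satisfy $y(t)\to\mu$. Since $m\le\mu$, a single choice $\alpha<\bar a/\mu$ works for all admissible inflows.

\medskip\noindent
\textbf{Metabolic load.} Give the three controller reactions the unit costs $\kappa_r,\kappa_m,\kappa_a$. Along the solutions just described $v\to m/(gk)$, so the power $(\kappa_r\alpha\mu+\kappa_m\alpha y+\kappa_ak)v$ tends to
\[
P^*=\frac mg\left(\frac{\alpha\mu(\kappa_r+\kappa_m)}{k}+\kappa_a\right).
\]
For $b=0$ this is the formula of \cite{BZK}. As $k\to\infty$ it approaches the cost of actuation alone, and stability is unaffected.

\medskip\noindent
\textbf{Tuning the controller.} If the transfer function is known, Proposition~\ref{prop:exact} gives $\bar a$ exactly. If only $\tau$ is known, it suffices to take $\alpha\mu\tau<\pi/2$ (Proposition~\ref{prop:pi}), and no larger constant works for all networks (Section~\ref{sec:chain}).

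\bigskip
\begin{center}{\Large Supplementary Material}\end{center}
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}

\section{Preliminaries}

\subsection{The response of a unimolecular network}

For large $c$ the matrix $A+cI$ is nonnegative, so $e^{At}=e^{-ct}e^{(A+cI)t}\ge0$ for $t\ge0$. Since $e^{At}$ decays exponentially, $(sI-A)^{-1}=\int_0^\infty e^{-st}e^{At}\,dt$ for $\Re s\ge0$. Taking $s=0$ gives $-A^{-1}\ge0$, and hence $g>0$ and $m\le\mu$. Thus $h(t):=Ce^{At}B/g$ is a probability density on $[0,\infty)$. Its Laplace transform and its mean are
\[
H(s):=\int_0^\infty e^{-st}h(t)\,dt=\frac{C(sI-A)^{-1}B}{g},
\qquad
\tau:=\int_0^\infty t\,h(t)\,dt=\frac{CA^{-2}B}{g}\in(0,\infty).
\]

\subsection{Linearization}

Like \cite{BZK}, we use the linearization principle \cite[Chapter 4]{Khalil}. An equilibrium of a smooth vector field is locally exponentially stable if and only if its Jacobian is Hurwitz. It is unstable if the Jacobian has an eigenvalue with positive real part. This is the only result quoted in the proof of Theorem~\ref{thm:main}.

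\section{Analysis of the closed loop}

\subsection{Equilibrium points}

\begin{proposition}\label{prop:eq}
Under Assumptions 1--3, the system \eqref{eq:loop} has exactly two equilibria. The first, $(-A^{-1}b,0)$, is unstable. The second, called the positive equilibrium, is
\[
u^*=m/g>0,\qquad x^*=-A^{-1}(Bu^*+b)\ge0,
\]
and it satisfies $Cx^*=\mu$.
\end{proposition}

\begin{proof}
The equation $\dot x=0$ means $x=-A^{-1}(Bu+b)$, and then $\mu-Cx=m-gu$. So $\dot u=0$ means $u=0$ or $u=m/g$. At $u=0$ the Jacobian is block triangular and has the eigenvalue $\alpha m>0$.
\end{proof}

\subsection{Local stability of the positive equilibrium point}

The Jacobian at $(x^*,u^*)$ is $M(\alpha m)$, where
\[
M(a):=\begin{bmatrix}A&B\\-(a/g)\,C&0\end{bmatrix}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions 1--3, the matrix $M(a)$ is Hurwitz for $0<a\le1/\tau$. Consequently
\begin{equation}\label{eq:abar}
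\bar a:=\sup\{\nu>0:\ M(a)\text{ is Hurwitz for all }a\in(0,\nu)\}\ \ge\ 1/\tau,
\end{equation}
and the positive equilibrium is locally exponentially stable for all $k>0$ and all $\alpha\in(0,\bar a/m)$. No larger interval $(0,\alpha')$ has this property.
\end{theorem}

\begin{proof}
Let $a>0$ and $\Re s\ge0$. A vector $(\xi,\eta)$ lies in the kernel of $sI-M(a)$ exactly when $\xi=(sI-A)^{-1}B\eta$ and $(s+aH(s))\eta=0$. So $s$ is an eigenvalue of $M(a)$ if and only if
\begin{equation}\label{eq:char}
s+aH(s)=0.
\end{equation}
Suppose that this holds. Since $|1-e^{-st}|=\bigl|s\int_0^te^{-sr}dr\bigr|\le|s|t$, we get
\begin{equation}\label{eq:key}
\boxed{\ |s|<|s+a|=a\left|\int_0^\infty(1-e^{-st})\,h(t)\,dt\right|\le a\tau|s|.\ }
\end{equation}
Hence $a\tau>1$, which proves the first claim. The others follow from the linearization principle.
\end{proof}

\begin{remark}\label{rem:compare}
For $b=0$, the threshold in \cite[Proposition S3.8]{BZK} is $\sup\{\nu>0: M(\nu\mu)\text{ is Hurwitz}\}$. This number is at least $\bar a/\mu$. By the last claim of the theorem, it equals $\bar a/\mu$ whenever the conclusion of that proposition is true. Section~\ref{sec:window} shows that it can be larger. For $b\ne0$, our threshold is $\mu/m$ times the undisturbed one, as in \cite[Proposition S3.17]{BZK}.
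\end{remark}

\begin{remark}
The perturbation argument of \cite{BZK} does not need $h\ge0$, and neither does ours. For any Hurwitz $A$ with $g>0$, inequality \eqref{eq:key} holds with $\int_0^\infty t|h(t)|\,dt$ in place of $\tau$. It therefore applies to a smooth nonlinear network $\dot x=f(x)+Bu$ at a closed-loop equilibrium with $u^*>0$, provided that $A=f'(x^*)$ is Hurwitz and $g>0$. In that case $a=\alpha gu^*$.
\end{remark}

\subsection{Computing the threshold}

The next result uses the classical crossing argument, as does \cite[Proposition S3.10]{BZK}. That proposition keeps only the lowest frequency at which $\Re H(i\omega)=0$. Section~\ref{sec:freq} shows that the other frequencies must also be examined.

\begin{proposition}\label{prop:exact}
Under Assumptions 1 and 2, and with $\min\emptyset=\infty$, we have $\bar a=\min\Gamma$, where
\[
\Gamma:=\left\{\frac{\omega}{|H(i\omega)|}:\ \omega>0,\ \Re H(i\omega)=0,\ \Im H(i\omega)<0\right\}.
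\]
In particular, $\bar a=\infty$ if $\Re H(i\omega)>0$ for all $\omega>0$.
\end{proposition}

\begin{proof}
By \eqref{eq:char}, conjugation and $H(0)=1$, the set $\Gamma$ consists of those $a>0$ for which $M(a)$ has an eigenvalue on the imaginary axis. So no element of $\Gamma$ is below $\bar a$. Suppose that $\bar a<\infty$. The largest real part of an eigenvalue of $M(a)$ is continuous in $a$ and negative on $(0,\bar a)$. By \eqref{eq:abar} it cannot be negative at $\bar a$. It therefore vanishes there, and $\bar a\in\Gamma$.
\end{proof}

The following bound is not needed for the main theorem. It is Krisztin's criterion \cite{Krisztin} in the present setting, with a direct proof.

\begin{proposition}\label{prop:pi}
Under Assumptions 1 and 2, $\bar a\ge\pi/(2\tau)$.
\end{proposition}

\begin{proof}
We first check that
\begin{equation}\label{eq:trig}
\tfrac\pi2\sin z-\cos z\le z\qquad(z\ge0).
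\end{equation}
For $z\ge\frac\pi2$, add $\frac\pi2\sin z\le\frac\pi2$ and $\sin(z-\frac\pi2)\le z-\frac\pi2$. For $z\le\frac\pi2$, add $z\sin z\le z$ and $(\frac\pi2-z)\sin z\le\cos z$. The last inequality is $r\cos r\le\sin r$ with $r=\frac\pi2-z$.

Now let $s=\sigma+i\omega$ solve \eqref{eq:char} with $a>0$ and $\sigma\ge0$. Since $H>0$ on $[0,\infty)$, we have $\omega\ne0$, and by conjugation we may take $\omega>0$. The real and imaginary parts of \eqref{eq:char}, together with \eqref{eq:trig}, give
\[
\tfrac\pi2\omega\le\tfrac\pi2\omega+\sigma
=a\int_0^\infty e^{-\sigma t}\left(\tfrac\pi2\sin\omega t-\cos\omega t\right)h(t)\,dt\le a\tau\omega .
\]
Hence $a\tau\ge\pi/2$.
\end{proof}

\subsection{Time-averages}

The same matrix gives \cite[Proposition S3.15]{BZK}. We keep the logarithm used there, but do not need subsequences.

\begin{proposition}
Let Assumptions 1--3 hold and let $\alpha>0$ be arbitrary. Consider a solution of \eqref{eq:loop} with $u>0$ along which $x$ and $\log u$ are bounded. Its average over $[0,T]$ is $(x^*,u^*)+O(1/T)$.
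\end{proposition}

\begin{proof}
We have
\[
\frac{d}{dt}\begin{bmatrix}x\\\alpha^{-1}\log u\end{bmatrix}=M(g)\begin{bmatrix}x-x^*\\u-u^*\end{bmatrix}.
\]
The matrix $M(g)$ is invertible because $s=0$ does not solve \eqref{eq:char}. Integrate over $[0,T]$ and divide by $T$.
\end{proof}

\section{Examples}

\subsection{Gene expression with maturation}

For the gene expression network of \cite{BZK}, $H(s)=\prod_{j=1}^3r_j/(s+r_j)$, where $r_j$ is the total removal rate of the $j$th species. Here $\tau=\sum_j1/r_j$, and $\Re H(i\omega)$ vanishes only at $\omega^2=r_1r_2r_3/(r_1+r_2+r_3)$. Proposition~\ref{prop:exact} gives
\[
\bar a=\frac{(r_1+r_2)(r_1+r_3)(r_2+r_3)}{(r_1+r_2+r_3)^2}.
\]
The parameters of \cite{BZK} give $(r_1,r_2,r_3)=(1.2337,\,5.3834,\,1.1114)$ and $\bar a\approx1.687$, which agrees with the thresholds reported there. The two explicit bounds are $1/\tau\approx0.527$ and $\pi/(2\tau)\approx0.828$.

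\subsection{A long chain}\label{sec:chain}

Take the chain $\boldsymbol X_1\to\dots\to\boldsymbol X_n\to\emptyset$ with unit rates and $n\ge2$, actuated at $\boldsymbol X_1$ and measured at $\boldsymbol X_n$. Then $H(s)=(1+s)^{-n}$ and $\tau=n$. The frequency $\omega=\tan\frac{\pi}{2n}$ contributes to $\Gamma$, so
\[
\bar a\tau\le\frac{n\tan\frac{\pi}{2n}}{\cos^n\frac{\pi}{2n}}\longrightarrow\frac\pi2\qquad(n\to\infty).
\]
The constant in Proposition~\ref{prop:pi} is therefore optimal among unimolecular networks.

\subsection{Stability can be lost and regained}\label{sec:window}

Let $\mu=3$, $b=0$ and
\[
A=\begin{bmatrix}-1&0&0\\1&-1&0\\0&1&-1\end{bmatrix},\qquad
B=\begin{bmatrix}2\\0\\1\end{bmatrix},\qquad
C=\begin{bmatrix}0&0&1\end{bmatrix}.
\]
Assumptions 1--3 hold with $g=3$. The Jacobian $M(3\alpha)$ has characteristic polynomial
\[
s(s+1)^3+\alpha\bigl((s+1)^2+2\bigr)=s^4+3s^3+(3+\alpha)s^2+(1+2\alpha)s+3\alpha .
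\]
By the Routh--Hurwitz criterion, a quartic $s^4+c_1s^3+c_2s^2+c_3s+c_4$ with positive coefficients is Hurwitz if and only if $c_1c_2c_3-c_3^2-c_1^2c_4>0$. Here this quantity is $2(\alpha-1)(\alpha-4)$. So the positive equilibrium is locally exponentially stable exactly for $\alpha\in(0,1)\cup(4,\infty)$. The supremum in \cite[Proposition S3.8]{BZK} is infinite, and the conclusion of that proposition fails for $1\le\alpha\le4$. The threshold of Theorem~\ref{thm:main} is $\bar a/\mu=1$.

The same failure occurs with a single actuated species. Actuate instead a new species $\boldsymbol X_0$ that turns into $2\boldsymbol X_1+\boldsymbol X_3$ at rate $L$. This multiplies the term $s(s+1)^3$ by $1+s/L$. As $L\to\infty$, four roots tend to those of the quartic. The fifth tends to $-\infty$, because the roots sum to $-L-3$. For large $L$ the Jacobian is thus Hurwitz at $\alpha=5$. It is not Hurwitz at $\alpha=2$, where the quartic is not Hurwitz and has no imaginary root.

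\subsection{The lowest frequency need not give the threshold}\label{sec:freq}

The value given for $\mu\bar\alpha$ in \cite[Proposition S3.10]{BZK} is $-\omega_*/\Im H(i\omega_*)$, where $\omega_*$ is the lowest positive zero of $\Re H(i\omega)$. Put $w=(1+s/N)^{-1}$ and
\[
H_N(s)=\tfrac16\,w\,(1+w^{2N})(2+w^{3N}).
\]
This is a convex combination of powers of $w$, so it is realized by a chain with rates $N$ that is actuated at four places. As $N\to\infty$, locally uniformly in $\omega$,
\[
H_N(i\omega)\to F(\omega):=\tfrac13\cos\omega\,\bigl(2e^{-i\omega}+e^{-4i\omega}\bigr).
\]

The function $2\cos\omega+\cos4\omega$ is positive on $[0,\frac\pi2]$, as one sees by splitting this interval at $\frac\pi3$ and $\frac{3\pi}8$. So $\Re F$ is positive on $[0,\frac\pi2)$ and changes sign at $\frac\pi2$, where $F=0$. It follows that $\omega_*\to\frac\pi2$ and $H_N(i\omega_*)\to0$. The value above is therefore undefined or tends to infinity in modulus.

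On $[\frac{4\pi}3,\frac{3\pi}2)$ we have $\Im F<0$, while $\Re F$ is positive at the left end and negative near the right end. Fix a compact subinterval at whose ends $\Re F$ has opposite signs. For large $N$, the function $\Re H_N(i\omega)$ has a zero in it, and $\Im H_N(i\omega)$ is negative and bounded away from zero on it. By Proposition~\ref{prop:exact}, $\bar a$ stays bounded as $N\to\infty$. So for large $N$ the lowest frequency does not give $\bar a$.

\end{document}
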